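# The Throughput-Delay Staircase for Multi-Hop Networks with Bounded, Arbitrarily Varying Link Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine which worst case delays can be guaranteed in multi-hop networks with arbitrarily varying channels, when the guarantee may not depend on the number of sessions or nodes. Data is divisible, paths have at most $H$ hops, link rates are at most 1, time-sharing is allowed, and all links can always be operated together at a rate $\gamma>0$. Throughput is measured against a $T$-slot lookahead policy. For $T\le H$ and delay $H^\alpha$, where $k<\alpha<k+1$ for an integer $k\geq1$, the best guaranteed fraction of lookahead throughput converges as $H\to\infty$ to a constant $\rho_k$. It equals $1-(1-\gamma)^k$ for non-interfering links, and $k\gamma/(1+(k-1)\gamma)$ in the worst case over convex rate regions. A causal algorithm that discards data only at the sources approaches these values, and the converse holds even for schedules that know the future. Thus, for fixed $\gamma$, a throughput loss of $\epsilon$ requires a delay exponent $\Theta(\log(1/\epsilon))$ in the first case and $\Theta(1/\epsilon)$ in the second.**

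***Index Terms*— Worst case delay, opportunistic scheduling, adversarial queueing, lower bounds**

## I. INTRODUCTION

This paper asks how much worst case delay a multi-hop network must accept if it is to: (i) carry nearly as much traffic as a policy that sees $T$ slots ahead, (ii) do so on every sample path of arrivals and channels, and (iii) serve any number of sessions, however short-lived.

Neely [1] meets the first two requirements with Lyapunov optimization and $\epsilon$-persistent virtual queues. His algorithm has end-to-end delay $O(HV/\epsilon)$ on paths of $H$ hops. Its utility is within $CT/V$ of a lookahead target that must serve or drop data at rate $\epsilon$ in every queue. However, both $C$ and the number of queues grow with the numbers of nodes and sessions. The bound therefore degrades as short-lived sessions accumulate, and such sessions are a main motivation of [1]. It is natural to hope that a better algorithm has delay linear in $H$ and polynomial in the inverse throughput loss, regardless of the number of sessions.

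We show that this is impossible, and find the law that holds instead. Assume divisible data, time-sharing, peak rate 1, and a rate $\gamma>0$ that is always available to all links at once. Then there are explicit thresholds $0=\rho_0<\rho_1<\rho_2<\cdots$ tending to 1 with the following property. Guaranteeing a fraction $\rho\in(\rho_{k-1},\rho_k)$ of lookahead throughput requires a worst case delay of order

$$H^{k-1}(H+T).$$

This delay is also sufficient, except that under interference our algorithm has $T\log (H+1)$ in place of $T$. Each threshold crossed costs another factor of $H$.

The cause is that delayed data falls out of step with the channel states for which it was routed. It then meets weak links and is delayed further. We also show that this can affect every causal algorithm on sample paths where a clairvoyant schedule delivers all data within $2H$ slots.

Utility and stability on arbitrary sample paths are treated in [2][3][4], with bounds on backlog rather than end-to-end delay. For adversarial traffic [5] on links of fixed capacity, the random initial delays of [6] lead to polynomial delay bounds [7][8]. Delay under fixed interference constraints is treated in [9][10]. Time-varying capacities are studied in [11], where Longest-In-System is shown to lose universal stability while several other protocols keep it, and in [12], which studies delay for particular protocols (see Section III-F). We are not aware of an earlier result in which the optimal exponent of $H$ depends on the load.

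Our algorithm uses several known devices: spreading data over blocks and moving it one hop per block [6][7][9], leftover service under strict priority [13], acting on the solution of a past frame [14][3], and exponential link prices [15][8]. The new elements are a division of traffic into layers that run on separated time scales, and a converse showing that the resulting thresholds are exact.

Section II gives the model and the algorithm. Section III proves the converse and combines the two.

## II. FORMULATION AND THE LAYERED ALGORITHM

Consider a directed network with a finite link set $E$, with parallel links allowed. Time is slotted, with $t\in\{0,1,2,\ldots\}$. On slot $t$ the controller observes a *rate region* $\mathcal B(t)$ and picks a vector of link rates from it. The region is closed, convex, and closed under decreasing coordinates. For a known constant $\gamma\in(0,1)$ it satisfies

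$$[0,\gamma]^E\subseteq\mathcal B(t)\subseteq[0,1]^E. \tag{1}$$

The sequence of regions is otherwise arbitrary. We treat two classes:

- In the *uncoupled* class, $\mathcal B(t)=\prod_e[0,C_e(t)]$ with $\gamma\le C_e(t)\le1$.
- In the *coupled* class, any regions as above are allowed. For example, a conflict graph with chromatic number $\chi$ and fading rates in $[\gamma_0,1]$ satisfies (1) with $\gamma=\gamma_0/\chi$.

Data is divisible. Each slot brings finitely many arrivals of arbitrary finite size. Each arrival belongs to a session $m$, which has a set of acceptable simple paths of at most $H$ links. There is no bound on the number of sessions. Data crosses at most one link per slot, starting no earlier than the slot after its arrival. Its *delay* is the slot of its last crossing minus the slot of its arrival. There is no coding.

For an interval $I$ of slots and a process $f(t)$, write $f(I)\triangleq\sum_{t\in I}f(t)$. Define

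$$\rho_k\triangleq\begin{cases}1-(1-\gamma)^k&\text{(uncoupled)}\\[4pt] \dfrac{k\gamma}{1+(k-1)\gamma}&\text{(coupled).}\end{cases} \tag{2}$$

### A. The T-Slot Lookahead Benchmark

Divide time into frames of $T$ slots. A *$T$-slot lookahead policy* sees all arrivals and regions of a frame $I$. It selects part of that frame's data, assigns acceptable paths to it, and chooses $\boldsymbol\mu^*(t)\in\mathcal B(t)$ for $t\in I$, subject to

$$\text{selected data whose path contains } e\ \le\ \mu_e^*(I)\qquad\forall e\in E. \tag{3}$$

This is the benchmark of [1] in path form, without the $\epsilon$-service constraints. The policy may maximize any utility.

For $N$ a multiple of $T$, let $X_m^*(N)$ be the amount of session $m$ data that the policy selects in the first $N$ slots. Let $X_m(N)$ be the amount of session $m$ data arriving in those slots that our algorithm admits.

### B. Worst Case Delay Via Layering

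We first solve a scheduling problem in which data is *released* with paths already assigned. Let $A_e(t)$ be the amount released on slot $t$ whose path contains $e$. Suppose there are reference rates $\boldsymbol\mu(t)\in\mathcal B(t)$, known on slot $t$, and a constant $\sigma\ge1$ such that

$$A_e(I)\le\mu_e(I)+\sigma\qquad\text{for all links } e \text{ and intervals } I. \tag{4}$$

In the uncoupled class we always take $\mu_e(t)=C_e(t)$.

Fix an integer $k\ge1$ and $\eta\in(0,1)$. Define numbers $0=b_0<\cdots<b_k=\rho_k$ and actual link rates $c_e(t)$ by:

$$\begin{aligned}
\text{uncoupled:}\quad& b_i=1-(1-\gamma)^i, && c_e(t)=\mu_e(t),\\
\text{coupled:}\quad& b_i=\frac{i\gamma}{1+(k-1)\gamma}, && c_e(t)=b_{k-1}\mu_e(t)+(1-b_{k-1})\gamma .
\end{aligned}$$

By (1) and convexity, $\boldsymbol c(t)\in\mathcal B(t)$. In both classes,

$$c_e(t)\ge b_{i-1}\mu_e(t)+(b_i-b_{i-1})\qquad\forall i\in\{1,\ldots,k\}. \tag{5}$$

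Indeed, $b_i-b_{i-1}$ equals $(1-b_{i-1})\gamma$ in the first class and $(1-b_{k-1})\gamma$ in the second. Now define

$$\theta_i=\frac{b_i-b_{i-1}}{1+4\eta},\qquad S=\lceil H/\eta\rceil,\qquad W_i=(S+H)L_i,$$

$$L_1=\lceil\sigma/H\rceil,\qquad L_i=\left\lceil\frac{W_{i-1}+\sigma}{\eta\theta_i}\right\rceil\quad\text{for } i\ge2 .$$

Layer $i$ divides time into *blocks* of $L_i$ slots. The scheduler acts as follows.

- (Layering) Put a fraction $\theta_i$ of every release into layer $i$, for $i\in\{1,\ldots,k\}$. Discard the remainder at the source.
- (Spreading) Split layer $i$ data released in block $j$ into $S$ equal parts $s\in\{0,\ldots,S-1\}$. Part $s$ is eligible on the $h$th link of its path during block $j+s+h$ only.
- (Transmission) Each link $e$ serves eligible data at rate $c_e(t)$, with strict priority to lower-numbered layers.

Layer 1 is thin enough to be carried by the rate that is always available. On the slower time scale of layer 2, it crosses the network almost instantly, so its use of each link follows the reference rates. By (5), this leaves a new guaranteed rate for layer 2, and the argument repeats.

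*Lemma 1:* (Worst Case Delay) If (4) holds, all layer $i$ data is delivered within $W_i$ slots of its release. Further, $W_k\le C H^{k-1}(H+\sigma)$, where $C$ depends only on $\gamma,k,\eta$.

*Proof:* We show that each part crosses each link in its assigned block, which gives delay at most $(S+H)L_i=W_i$. Use induction on the layer and, within a layer, on the block. Fix a link $e$ and a block $I$ of layer $i$. By induction, every layer $i$ part assigned to $(e,I)$ is waiting at $e$ when $I$ begins.

These parts were released during the $S+H$ blocks before $I$. Paths are simple, so each release contributes at most one of its $S$ parts. By (4), $\mu_e(t)\le1$, and $\sigma\le HL_i$, their total size is at most

$$\frac{\theta_i}{S}\big[(S+H)L_i+\sigma\big]\le(1+2\eta)\theta_iL_i. \tag{6}$$

If $i\ge2$, any lower-layer data that is eligible on $e$ during $I$ was released in $I$ or in the preceding $W_{i-1}$ slots. Since $\theta_1+\cdots+\theta_{i-1}\le b_{i-1}$, inequality (4) bounds its size by

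$$b_{i-1}\big[\mu_e(I)+W_{i-1}+\sigma\big]\le b_{i-1}\mu_e(I)+\eta\theta_iL_i. \tag{7}$$

On the other hand, (5) gives

$$c_e(I)\ge b_{i-1}\mu_e(I)+(1+4\eta)\theta_iL_i. \tag{8}$$

Suppose an assigned part remained at the end of $I$. Then the link would have used all of $c_e(I)$ on layers $1,\ldots,i$, which contradicts (6)-(8).

Finally, $\sigma\le W_1=O(H+\sigma)$ and $W_i=O(H)\,W_{i-1}$, with constants that depend only on $\gamma,k,\eta$. □

### C. Release Decisions

On the last slot of a frame, all arrivals and regions of that frame are known. The algorithm holds arrivals at their sources until then and evaluates the lookahead policy. The selected data, with its paths, is *offered* on that slot. The rest is discarded.

In the uncoupled class, all offered data is released. The frames that end in an interval $I$ cover at most $T$ slots outside $I$. Hence (3) implies (4) with $\sigma=T$.

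In the coupled class, the rates $\boldsymbol\mu^*(t)$ are learned too late to be used. The algorithm instead keeps a virtual queue $U_e$ for each link, initially zero, with price $p_e\triangleq(\exp(\eta U_e/T)-1)/H$. Every slot it does the following.

- (Release) Cut the offered data into pieces of size at most 1, each with a single path, and examine them in turn. If the current prices on a piece's path sum to less than 1, release it and add its size to $U_e$ for each link of the path. Otherwise discard it.
- (Reference Rates) Choose $\boldsymbol\mu(t)\in\mathcal B(t)$ to maximize $\sum_ep_e\mu_e(t)$.
- (Queue Updates) Replace $U_e$ by $\max[U_e-\mu_e(t),0]$.

*Lemma 2:* (Release Rule) This rule satisfies (4) with $\sigma=1+(T/\eta)\log(H+1)$. Over the first $N$ slots, for $N$ a multiple of $T$, it discards at most a fraction $16\eta$ of the offered data.

*Proof:* See Appendix A. □

### D. Algorithm Performance

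*Theorem 1:* Fix $\gamma,\delta\in(0,1)$ and an integer $k\ge1$, and set $\eta=\delta/20$. There is a constant $C=C(\gamma,k,\delta)$ such that the following holds for all $H$ and $T$, every network and sample path in the given class, and every $T$-slot lookahead policy.

(a) The algorithm is causal and discards data only at the sources. It delivers all admitted data with delay at most

$$CH^{k-1}(H+T)\ \ \text{(uncoupled)},\qquad CH^{k-1}\big(H+T\log(H+1)\big)\ \ \text{(coupled)}.$$

(b) For every multiple $N$ of $T$,

$$\sum_m\big|\rho_kX_m^*(N)-X_m(N)\big|\le\delta\sum_mX_m^*(N).$$

*Proof:* Data waits fewer than $T$ slots for its release. Part (a) then follows from Lemma 1 and the two values of $\sigma$.

For (b), let $X_m'\le X_m^*$ be the amount of session $m$ data released. Since $\sum_i\theta_i=\rho_k/(1+4\eta)$, we have $X_m=\rho_kX_m'/(1+4\eta)$. Therefore

$$0\le\rho_kX_m^*-X_m\le(X_m^*-X_m')+4\eta X_m^*.$$

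Sum over $m$. The first terms on the right vanish in the uncoupled class. In the coupled class they sum to at most $16\eta\sum_m X_m^*$, by Lemma 2. □

For non-decreasing utility functions $g_m$ with slope at most $\nu$, part (b) gives

$$\sum_mg_m(X_m/N)\ge\sum_mg_m(\rho_kX_m^*/N)-\nu\delta\sum_mX_m^*/N .$$

## III. OPTIMALITY OF THE THRESHOLDS

Fix $\gamma,\delta\in(0,1)$, an integer $k\ge1$, and one of the two classes. Define

$$d\triangleq\left\lceil\frac{5k}{\gamma\delta}\right\rceil,\qquad\Lambda\triangleq d^{14}.$$

*Theorem 2:* Suppose $H\ge\Lambda$, $T\ge1$, and $W\le(H/\Lambda)^k(H+T)$. There is an acyclic network with at most $dH$ links that has, for every sufficiently large multiple $N$ of $T$, a sample path in the given class such that:

(a) All arrivals occur in the first $N$ slots, each has one acceptable path, and a $T$-slot lookahead policy can select all of the data.

(b) No schedule, even one that knows the whole sample path, delivers more than a fraction $\rho_k+\delta$ of the data with delay at most $W$.

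The lookahead benchmark ignores the order in which a path uses its links. The next theorem shows that the growing exponent persists when the benchmark is a physical schedule.

*Theorem 3:* Suppose $H\ge\Lambda$ and $W\le(H/\Lambda)^kH$. On the same network, over arbitrarily long horizons, there is a distribution on sample paths in the given class such that:

(a) On each sample path, some schedule delivers all data with delay at most $2H$.

(b) Under any causal algorithm, possibly randomized, the expected fraction of data not delivered within $W$ slots is at least $(1-\rho_k)/4-\delta$.

### A. The Network and Its Sample Paths

We use two versions of one construction: version A for Theorem 2 and version B for Theorem 3. In version B, set $T=0$ in the formulas below. Define

$$n=\left\lfloor\frac H{k+1}\right\rfloor,\qquad J=2\left\lfloor\frac n{16d^8}\right\rfloor,\qquad P_1=n+\left\lfloor\frac Td\right\rfloor,\qquad P_{i+1}=JP_i.$$

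Because $d\ge5k$ and $H\geq d^{14}$, we have $n\ge H/d\ge d^{13}$, $J\ge n/(16d^8)\ge H/d^{11}$, and $P_1\ge(H+T)/d^2$. It follows that

$$J+1\le\frac n{4d^8},\qquad P_{k+1}\ge2(H/\Lambda)^k(H+T)\ge W+T. \tag{9}$$

Take $N\ge dP_{k+1}$ to be a multiple of $T$ in version A, and of $2n$ in version B.

*Links.* The network is a line of hops $h\in\{0,\ldots,(k+1)n-1\}$, each made of $d$ parallel links. On the first $n$ hops every link has capacity 1. For $i\in\{1,\ldots,k\}$, hops $in,\ldots,(i+1)n-1$ form *stage $i$*.

*Channels.* The *clock* of hop $h$ on slot $t$ is $t$ in version A and $t-h-1$ in version B. The *epoch* of a hop in stage $i$ is $\lfloor\text{clock}/P_i\rfloor$. For each hop $h\geq n$ and each integer $\tau$, choose one link $u_h(\tau)$ of the hop, independently and uniformly. This link is *weak* during epoch $\tau$, in the following sense.

- (Uncoupled) The weak link has capacity $\gamma$ and the others have capacity 1. Let $R\triangleq d-1+\gamma$.
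- (Coupled) The hop time-shares between two modes. In one, all $d$ links have rate at most $\gamma$. In the other, the weak link is silent and the others have rate at most 1. Let $R\triangleq d-1$.

Different hops do not interfere, so (1) holds. The *full rate vector* of a hop gives 1 to each link that is not weak. It gives the weak link $\gamma$ in the uncoupled class and 0 in the coupled class. This vector is feasible, and its entries sum to $R$.

*Traffic.* For each *label* $r\in\{0,\ldots,N-1\}$, create $R$ units of data. Spread them over paths $v=(v_h)$ according to a product distribution. On the first $n$ hops, $v_h$ is uniform. On each later hop, the distribution of $v_h$ is proportional to the hop's full rate vector at clock $r$. Thus all data with label $r$ can cross any given hop at clock $r$. Each path is a separate session. Labels are for analysis only and are not revealed to the scheduler.

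In version A, label $r$ arrives on the last slot of the frame containing slot $r$. Then (3) holds with all data selected, which proves Theorem 2(a).

In version B, the labels in $[2jn,2(j+1)n)$ arrive together on slot $2jn$. Sending label $r$ across hop $h$ on slot $r+h+1$ is feasible and gives delay at most $(k+3)n\le2H$. This proves Theorem 3(a).

### B. Waiting Briefly Does Not Avoid Weak Links

The weak link's share of the full rate vector is $\pi=\gamma/R$ in the uncoupled class and $\pi=0$ in the coupled class. In both, $\pi\le1/d$.

Fix a label $r$ and a stage $i$. Call $\tau^*=\lfloor r/P_i\rfloor$ the *home epoch*. An *itinerary* is a non-decreasing sequence $(\tau_h)$, indexed by the $n$ hops of the stage, with values in $\{\tau^*-1,\ldots,\tau^*+J\}$.

Call a pair $(r,v)$ *typical* if, for every stage and every itinerary,

$$\#\{h:v_h=u_h(\tau_h)\}\ \ge\ \pi\,\#\{h:\tau_h=\tau^*\}+\frac1d\,\#\{h:\tau_h\ne\tau^*\}-\frac n{d^2}. \tag{10}$$

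Let $x$ be the fraction of all data whose pair is not typical. It depends on the sample path but not on the schedule.

*Lemma 3:* (Typical Data) $\mathbb E[x]\le1/d^2$.

*Proof:* Fix $r$. Draw the weak links, and then draw $v$ from the path distribution of label $r$. For a fixed itinerary, the events $\{v_h=u_h(\tau_h)\}$ are independent over $h$. Such an event has probability $\pi$ if $\tau_h=\tau^*$. Otherwise $u_h(\tau_h)$ is independent of $v_h$, and the probability is $1/d$.

Hoeffding's inequality [16] says that a sum of $n$ independent indicators falls at least $y$ below its mean with probability at most $\exp(-2y^2/n)$. So (10) fails for this itinerary with probability at most $\exp(-2n/d^4)$.

There are $\binom{n+J+1}{J+1}$ itineraries per stage. For positive integers $a,b$,

$$\binom{a+b}{b}=\sum_j\binom aj\binom bj\le\sum_j\frac{(ab)^j}{(j!)^2}\le \exp(2\sqrt{ab}).$$

By (9), the number of itineraries is therefore at most $\exp(n/d^4)$. A union bound over itineraries and stages gives failure probability at most $k\exp(-n/d^4)\le d\exp(-d^9)\le1/d^2$. Now average over $r$. □

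### C. The Throughput Available at Each Time Scale

Fix a sample path and any schedule. Call data *timely* if it is delivered with delay at most $W$. The *lag* of a piece of data at a hop is the clock at which it crosses that hop, minus its label.

Lag never decreases along a path. By (9), timely data has lag less than $P_{k+1}$ at every hop. It therefore crosses each hop within a window of $N+P_{k+1}\le(1+1/d)N$ slots.

Define the following sets of timely data:

- $G_0$ is the timely data that crosses the first hop of stage 1 no later than its home epoch.
- For $1\le i\le k$, $G_i$ is the timely data with lag less than $P_{i+1}$ at the last hop of stage $i$.

Thus $G_k$ contains all timely data. Measure amounts as fractions of the total $RN$. Let $a_i$ be the size of $G_i$, and let $\Delta_i$ be the size of $G_i\setminus G_{i-1}$. Then $a_i-\Delta_i\le a_{i-1}$.

*Lemma 4:* (Timely Fraction) Let $\xi\triangleq3/d+d\,x$. Every schedule satisfies

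$$a_k\le1-(1-\rho_k)(1-a_0)+k\xi/\gamma .$$

*Proof:* Consider data in $G_i$ and the epochs in which it crosses the hops of stage $i$. These epochs are non-decreasing. They are at most $\tau^*+J$, because the lag is less than $JP_i$. They are at least $\tau^*-1$, because every crossing clock exceeds $r$ in version A and is at least $2n\lfloor r/(2n)\rfloor$ in version B. So they form an itinerary.

If the data is not in $G_{i-1}$, all of these epochs exceed $\tau^*$. For $i=1$ this is the definition of $G_0$. For $i\ge2$ it holds because the lag is already at least $P_i$.

Let $F_i$ be the volume of timely data that crosses weak links, summed over the hops of stage $i$ and divided by $RNn$. Applying (10) to the typical data in $G_i$ gives

$$F_i\ge\pi(a_i-\Delta_i)+\Delta_i/d-1/d^2-x.$$

Since $d-1\le R\le d$, this implies

$$RF_i\ge R\pi(a_i-\Delta_i)+\Delta_i-2/d-d\,x. \tag{11}$$

*Uncoupled class.* A weak link carries at most $\gamma$ per slot, so $RF_i\le\gamma(1+1/d)$. Also $R\pi=\gamma$. Hence (11) gives

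$$\gamma(a_i-\Delta_i)+\Delta_i\le\gamma+\xi.$$

Add $(1-\gamma)(a_i-\Delta_i)\le(1-\gamma)a_{i-1}$ and rearrange to get

$$1-a_i\ge(1-\gamma)(1-a_{i-1})-\xi .$$

Iterating $k$ times proves the claim, because $1-\rho_k=(1-\gamma)^k$.

*Coupled class.* Let $\kappa\triangleq(1-\gamma)/\gamma$. Every feasible rate vector $z$ of a hop with weak link $u$ satisfies

$$\sum_jz_j+R\kappa z_u\le d,$$

because the left side is at most $d-1+\gamma$ in one mode and $d-1$ in the other. Sum this over the hops of stage $i$ and the slots of their windows. All timely data crosses every hop, so dividing by $RNn$ gives

$$a_k+\kappa RF_i\le\frac{d+1}{d-1}\le1+\frac3d .$$

Using (11) and $1+\kappa=1/\gamma$ yields

$$a_k+\kappa\Delta_i\le1+\xi/\gamma . \tag{12}$$

Sum (12) over $i$ and use $\sum_i\Delta_i\ge a_k-a_0$:

$$(k+\kappa)a_k\le k+\kappa a_0+k\xi/\gamma .$$

The claim follows because $1-\rho_k=\kappa/(k+\kappa)$. □

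### D. Proofs of Theorems 2 and 3

*Proof:* (Theorem 2(b)) By Lemma 3, version A has a sample path with $x\le1/d^2$, and hence $\xi\le4/d$. Fix this sample path.

Let $t_r$ be the arrival slot of label $r$. Its data cannot cross hop $n$ before slot $t_r+n+1$. As $r$ ranges over a frame, $t_r+1-r$ takes each value in $\{1,\ldots,T\}$ once. So for all but a fraction $1/d$ of the labels, the lag at hop $n$ is at least $n+\lfloor T/d\rfloor=P_1$. Such data is not in $G_0$. Thus $a_0\le1/d$ for every schedule, and Lemma 4 gives

$$a_k\le\rho_k+\frac1d+\frac{4k}{\gamma d}\le\rho_k+\delta.\qquad\square$$

*Proof:* (Theorem 3(b)) In version B, consider the batch that arrives on slot $2jn$. In stage 1, its first half has home epoch $2j$ and its second half has home epoch $2j+1$. In later stages the halves share a home epoch, since $J$ is even.

Data of the batch with the same path is indistinguishable to the algorithm. We therefore regard every portion of it as containing the labels in proportion to their contributions to that path.

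Exchange $u_h(2j)$ and $u_h(2j+1)$ for all hops $h$ of stage 1. This has three properties:

- It preserves the distribution of sample paths.
- On each path, it swaps the contributions of the two halves and leaves their sum unchanged.
- It changes no channel observed through slot $(2j+1)n$, because through that slot every hop $h\ge n$ has clock less than $2jn$.

A causal algorithm therefore takes the same actions through slot $(2j+1)n$ before and after the exchange, for each outcome of its own randomness. So by that slot it sends equal expected amounts of the two halves across hop 0. It sends at most $dn$ in total, and hence at most $dn/2$ of the first half in expectation.

The rest of the first half crosses every hop, if at all, at clock $(2j+1)n$ or later. It is not in $G_0$. The batch has size $2nR$, so

$$\mathbb E[a_0]\le\frac12+\frac d{4R}\le\frac34+\frac1d .$$

Taking expectations in Lemma 4 and using Lemma 3 gives $\mathbb E[a_k]\le1-(1-\rho_k)/4+\delta$. □

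Theorem 1 also applies against physical schedules. Suppose some schedule delivers a set of data within $D$ slots, using rates $\boldsymbol\mu^*(t)$. The part arriving in a frame $I$ loads link $e$ by at most $\mu_e^*(I)+D$. By (1) and convexity, a fraction $1/(1+D/(\gamma T))$ of it satisfies (3) for suitable rates. Taking $D=2H$ and $T=\lceil D/(\gamma\delta)\rceil$ gives loss at most $1-\rho_k+2\delta$ with delay $O(H^k\log(H+1))$. So for large $H$ the loss in Theorem 3 is tight within a factor of 4, apart from the $\delta$ terms.

### E. The Resulting Tradeoff

Let $\phi(H,T,W)$ be the supremum fraction of the maximum lookahead throughput that causal algorithms can guarantee with delay at most $W$. The guarantee must hold for all networks and sample paths of the class, over any whole number of frames starting at slot 0.

*Corollary 1:* (Staircase) Fix $\gamma$ and a non-integer $\alpha>1$. Uniformly over $1\le T\le H$,

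$$\lim_{H\to\infty}\phi(H,T,H^\alpha)=\rho_{\lfloor\alpha\rfloor}.$$

*Proof:* Let $k=\lfloor\alpha\rfloor$ and fix $\delta$. For large $H$, the value $H^\alpha$ exceeds the delay in Theorem 1 and is below the limit on $W$ in Theorem 2. □

*Corollary 2:* (No Drops) Consider uncoupled networks in which each arrival has a prescribed path. Suppose that in every frame $I$, the arriving data that requires link $e$ is at most $\rho\,C_e(I)$, where $\rho_{k-1}<\rho<\rho_k$. Then the smallest worst case delay that can be guaranteed without discarding any data is

$$\Theta\big(H^{k-1}(H+T)\big),$$

with constants that depend only on $\gamma$ and $\rho$.

*Proof:* For the upper bound, choose $\eta$ so that $\theta\triangleq\sum_i\theta_i\ge\rho$. Pad every arrival with fictitious data to $1/\theta$ times its size. A lookahead policy can select all of the padded data. The algorithm admits exactly a fraction $\theta$ of it, which we take to be the real data.

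For the lower bound when $k\ge2$, apply Theorem 2 with $k-1$ in place of $k$ and with $\delta<\rho-\rho_{k-1}$, and multiply its arrivals by $\rho$. Delivering all of them within the stated delay would contradict part (b).

If $k=1$ or $H<\Lambda$, let $\rho T$ units arrive at once on a line of $H$ unit-rate links. This forces delay at least $\max[H,\rho T]$. □

The constants in Theorem 2 are explicit enough for $k$ to grow. Fix $\gamma$ and a small loss $\epsilon$. Take $T=1$, $\delta=\epsilon/2$, the largest $k$ with $1-\rho_k\ge2\epsilon$, and $H=\Lambda^2$. The network then has $\mathrm{poly}(1/\epsilon)$ links. Yet delivering a fraction $1-\epsilon$ of the data on its prescribed paths requires delay

$$(1/\epsilon)^{\Omega(\log(1/\epsilon))}\ \ \text{(uncoupled)},\qquad(1/\epsilon)^{\Omega(1/\epsilon)}\ \ \text{(coupled)}.$$

So with unrestricted sessions, no delay bound is polynomial in the network size, $T$, and $1/\epsilon$ together.

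### F. Discussion of the Assumptions

*Free routing.* Theorems 2 and 3 remain true, on an exponentially larger network, if data may take any path to its destination. Let $L=(k+1)n$ and use nodes $(h,w)$ with $0\le h\le L$ and $w\in\mathbb Z_d^L$. For $h<L$, node $(h,w)$ has $d$ outgoing links that share the rate region of hop $h$. Link $u\in\mathbb Z_d$ leads to level $h+1$ and adds $u$ to coordinate $h$ of $w$.

Replace each arrival with path $v$ by one copy from $(0,w)$ to $(L,w+v)$ for every $w$. Each copy has exactly one path, and link loads are unchanged. Averaging any schedule over $w$ gives a schedule for the original network with the same timely fraction. It is feasible by convexity.

*Ordinary opportunistic scheduling.* The coupled thresholds are exact for the class as a whole, and a particular interference model may do better. However, the exponent $\Theta(1/\epsilon)$ already occurs when each hop has two links that cannot transmit together, with rates 1 and $1/2$.

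To see this, use version A with two links per hop and $R=1$, keeping $d$ as an accuracy parameter. Route each label over the links that are strong at its own clock. Lemma 3 holds with $\pi=0$ and coefficient $1/2$ in place of $1/d$ in (10). The rate constraint is $\sum_jz_j+z_u\le1$, so (12) becomes $a_k+\Delta_i/2\le1+\xi$. The timely fraction is then at most $2k/(2k+1)+\delta$. Theorem 1 with $\gamma=1/3$ achieves $k/(k+2)-\delta$.

*Outages.* For fixed $k$, $\rho_k\to0$ as $\gamma\to0$. Hence, without the lower bound in (1), no delay polynomial in $H$ and $T$ guarantees any fixed positive fraction of lookahead throughput.

*Acyclic networks.* The abstract of [12] states a delay bound linear in the depth for Longest-In-System on acyclic networks with varying capacities. Our network is acyclic, so no such bound holds under the load condition of Corollary 2 when $\rho>\gamma$. We have not determined whether the hypotheses of [12] account for the difference, and we use no result from that paper.

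## IV. CONCLUSIONS

For divisible data and rate regions that satisfy (1), the best delay guarantee that is independent of sessions and network size is governed by an integer power of the hop count. The power rises by one at each threshold in (2). Layered priority scheduling attains it causally and without in-network drops, and knowledge of the future cannot lower it. We have not determined the behavior exactly at the thresholds, or whether the logarithm multiplying $T$ in the coupled class is necessary.

## V. APPENDIX A — PROOF OF LEMMA 2

A piece is added to $U_e$ only when $p_e<1$, that is, when $U_e<(T/\eta)\log(H+1)$. So $0\le U_e\le\sigma$ at all times. Over an interval $I$, the net increase of $U_e$ is at least $A_e(I)-\mu_e(I)$. This proves (4).

Now view the first $N$ slots as a sequence of steps. Each step is either the examination of a piece or a queue update. In every sum below, $\boldsymbol p$ is the price vector at the start of the step. For a piece of size $a$, let $\boldsymbol\ell$ be the vector equal to $a$ on its path and 0 elsewhere.

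Let $X^*$ and $X'$ be the total amounts offered and released. Let $Y$ be the sum of all price increases, over all links and steps. Prices start at zero and stay non-negative, so the decreases also sum to at most $Y$.

A discarded piece has $a\le\boldsymbol p\cdot\boldsymbol\ell$. Hence

$$X^*-X'\le\sum_{\text{offered}}\boldsymbol p\cdot\boldsymbol\ell-\sum_{\text{released}}\boldsymbol p\cdot\boldsymbol\ell. \tag{13}$$

Decrease the rates $\boldsymbol\mu^*(t)$ until (3) holds with equality. Let $\boldsymbol q$ start at zero, increase by $\boldsymbol\ell$ at each offered piece, and decrease by $\boldsymbol\mu^*(t)$ at each queue update. Then $|q_e|\le T$ always, and $\boldsymbol q=\boldsymbol0$ at the end of each frame. Summation by parts bounds $\sum_{\text{steps}}\boldsymbol p\cdot(\text{change in }\boldsymbol q)$ by $T$ times the total variation of the prices, and so by $2TY$. Since $\boldsymbol p\cdot\boldsymbol\mu^*(t)\le\boldsymbol p\cdot\boldsymbol\mu(t)$, we obtain

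$$\sum_{\text{offered}}\boldsymbol p\cdot\boldsymbol\ell\le\sum_t\boldsymbol p\cdot\boldsymbol\mu(t)+2TY. \tag{14}$$

Define the Lyapunov function

$$\Phi\triangleq\sum_e\int_0^{U_e}\frac{\exp(\eta y/T)-1}{H}\,dy,$$

and let $p_e'$ denote a price after a step. A release raises the term of each link on the path by at most $p_e'a\le p_ea+(p_e'-p_e)$.

A queue update lowers the term of link $e$ by at least $p_e'\mu_e(t)$. This also holds when the queue empties, because then $p_e'=0$. Further, $p_e'\mu_e(t)\ge p_e\mu_e(t)-(p_e-p_e')$. Because $\Phi$ starts at zero and stays non-negative,

$$\sum_t\boldsymbol p\cdot\boldsymbol\mu(t)\le\sum_{\text{released}}\boldsymbol p\cdot\boldsymbol\ell+2Y. \tag{15}$$

Combining (13)-(15) gives $X^*-X'\le(2T+2)Y\le4TY$. Finally, releasing a piece of size $a$ raises the prices by a total of

$$\sum_{e\in\text{path}}\Big(p_e+\frac1H\Big)\big(\exp(\eta a/T)-1\big)\le2\cdot\frac{2\eta a}T .$$

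Thus $Y\le4\eta X'/T$, and so $X^*-X'\le16\eta X'\le16\eta X^*$. □
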